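\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{Broadcasting in random recursive {\sc dags}:\\ a proof by coin tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniform $k$-{\sc dag}, each new vertex samples $k$ earlier vertices,
reads each of their bits with error probability $p$, and adopts the majority.
Briend, Devroye, and Lugosi found three regimes of $p$. These determine the
limiting proportions of the two bits, and whether a vote among all vertices
recovers the initial majority more often than a random guess. We give a short,
self-contained proof of their theorem, including both critical values. The
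process is compared with three sequences of coin tosses: one has a random
bias, one has a slowly vanishing bias, and one is fair. The proof needs
neither stochastic approximation nor any result on trees or urns.
\end{abstract}

\section{Introduction}

In a broadcasting problem, a bit is copied with errors along the edges of a
graph, and an observer tries to recover it from the copies. Evans, Kenyon,
Peres, and Schulman \cite{EKPS} treated fixed trees, and Addario-Berry,
Devroye, Lugosi, and Velona \cite{ADLV} treated random recursive trees whose
root is hidden. Briend, Devroye, and Lugosi \cite{BDL} let every vertex have
$k$ parents and determined exactly when a majority vote among all vertices is
informative. The purpose of this note is to simplify the proof of their
theorem.

The vote depends only on the number of vertices holding each bit. These
numbers form a nonlinear urn in the sense of Hill, Lane, and Sudderth
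\cite{HLS}, and their difference is a generalized elephant random walk
(Maulik, Roy, and Sadhukhan \cite{MRS}, Podder and Roy \cite{PR}). Such
processes are usually handled by stochastic approximation, as surveyed by
Pemantle \cite{Pem}, or by reduction to a linear urn, which must then be
analyzed in turn. We compare the process directly with sums of independent
signs.

Sections \ref{sec:model} and \ref{sec:results} give the model, the theorem,
and its history. Section \ref{sec:drift} describes the drift, Section
\ref{sec:limit} finds the limiting proportions, and Section
\ref{sec:majority} deals with the probability of error.

\subsection{The model}\label{sec:model}

Fix an odd integer $k\ge1$ and a mutation probability $p\in(0,1/2]$. We call
the two bit values red and blue. At time $k$ there are $k$ vertices with given
colors. For $n\ge k$, vertex $n+1$ draws $k$ parents independently and
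uniformly from the $n$ existing vertices. Each draw yields one vote, which is
the color of the parent, reversed with probability $p$ independently of
everything else. The new vertex takes the color that gets more votes.

Let $R_n$ be the proportion of red vertices at time $n$. The majority rule
$b_n^{maj}$ returns the more frequent color at time $n$, and tosses a fair
coin if there is a tie. Its probability of error is
\[
R^{maj}(n,p)=\PROB\{b_n^{maj}\ne b_k^{maj}\}~.
\]

\subsection{Earlier results and the present contribution}\label{sec:results}

For trees, that is, for $k=1$, the majority rule is asymptotically informative
exactly when $p<1/4$; see \cite{ADLV} and the appendix of \cite{BDL}. For
general $k$, the thresholds are expressed through
\[
\alpha_k=4\,\EXP\left[\left(\mathrm{Bin}(k,1/2)-\frac k2\right)_+\right]
=2^{-k}\sum_{i=0}^k\binom ki|2i-k|~.
\]

\begin{tcolorbox}
\begin{theorem}[Briend, Devroye, and Lugosi \cite{BDL}]\label{thm:main}
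Suppose that $k$ is odd, $0<p\le1/2$, and $R_k>1/2$.
\begin{enumerate}[label=(\roman*)]
\item For $p<\frac12-\frac1{2\alpha_k}$, there are numbers
$\beta_1\in(0,1/2)$ and $\beta_2=1-\beta_1$, which do not depend on the
initial colors, such that $R_n$ converges almost surely to one of them.
Moreover,
\[
\PROB\{R_n\to\beta_1\}<\PROB\{R_n\to\beta_2\}
\]
and $\limsup_{n}R^{maj}(n,p)<1/2$.
\item For $\frac12-\frac1{2\alpha_k}\le p<\frac12-\frac1{4\alpha_k}$, we have
$R_n\to1/2$ almost surely and $\limsup_{n}R^{maj}(n,p)<1/2$.
\item For $\frac12-\frac1{4\alpha_k}\le p\le\frac12$, we have $R_n\to1/2$
almost surely and $\lim_{n}R^{maj}(n,p)=1/2$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The value of $\beta_1$ depends on $p$ as well as on $k$. The condition $p>0$,
left implicit in the statement in \cite{BDL}, is necessary. We cover $p=0$ in
Section \ref{sec:remarks}.

The only proof of the whole theorem that we know is the original one. It
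obtains the limits of $R_n$ from convergence and nonconvergence theorems for
stochastic approximation \cite{Pem}. For the error probability in (ii) and
(iii), it uses two couplings with the tree process. The tree case, in turn,
rests on \cite{ADLV} and on an appendix that decomposes the tree into subtrees
and uses moment bounds for their sizes.

Other routes exist for parts of the theorem. The limits of $R_n$ fall under
the general theory of \cite{HLS}. The recurrence behind (iii) is derived in
\cite{MRS} from laws of the iterated logarithm for stochastic approximation,
with a separate law at the critical point. The transience behind (ii) is
proved for linear drift by Menshikov and Volkov \cite{MV}, using a Lyapunov
function, and by Qin \cite{Qin}, using a branching process. Ngoc \cite{Ngoc}
transfers Qin's result to a related nonlinear walk by coupling. For trees,
Althaus, Hartung, and Steiner \cite{AHS} and Kardas, Shneer, and Wachtel
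\cite{KSW} bound the error for small $p$ by martingale methods.

In place of these tools we use three comparisons of the color difference with
coin tossing.
\begin{itemize}
\item A coin with a \emph{random bias} keeps $R_n$ away from $1/2$ in regime
(i). The law of large numbers then gives all the limits of $R_n$.
\item Coins with a \emph{vanishing bias} show, for (i) and (ii) at once, that
red may keep its lead forever.
\item A \emph{fair} coin shows that a permanent lead in regime (iii) would be
larger than the drift permits.
\end{itemize}
Trees and critical values need no separate treatment, and no variance or
second-order expansion is computed. The only limit theorems we use are the
following textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item A martingale with uniformly bounded increments is almost surely
$o(n^\gamma)$ for every $\gamma>1/2$ (Azuma's inequality and the
Borel--Cantelli lemma).
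\item A nonnegative supermartingale is almost surely bounded.
\item A simple symmetric random walk $S_n$ satisfies
$\limsup_n S_n/\sqrt n=\infty$ almost surely (the central limit theorem and
Kolmogorov's zero-one law).
\end{enumerate}

Several ingredients are borrowed. The formula for the derivative of the drift
and the reduction to the first tie come from \cite{BDL}, and we reprove both.
The same paper compares the process with a biased coin above a straight
barrier in regime (i). Lemma \ref{lem:survive} bends that barrier. Lemma
\ref{lem:away} truncates the classical representation of P\'olya's urn as coin
tossing with a beta-distributed bias, and it couples absolute values as in
\cite[Proposition 1.9]{Qin}. The idea of excluding an unstable point by
comparison with P\'olya's urn goes back, we believe, to \cite{HLS}. The
supermartingale in Lemma \ref{lem:tie} is a variant of the usual martingale of
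the elephant random walk; see Bercu \cite{Ber}.

\section{The drift and its regimes}\label{sec:drift}

Let $\Delta_n$ be the number of red vertices minus the number of blue vertices
at time $n$, so that $\Delta_k\ge1$. Put
\[
X_n=\frac{\Delta_n}{n}=2R_n-1\qquad\text{and}\qquad a=(1-2p)\alpha_k~.
\]
Regimes (i), (ii), and (iii) are $a>1$, $1/2<a\le1$, and $a\le1/2$,
respectively.

A \emph{sign} is a random variable with values $\pm1$. Let $U_1,U_2,\ldots$ be
independent and uniform on $[-1,1]$. For $y\in[-1,1]$, set $\sigma_n(y)=1$ if
$U_n\le y$, and $\sigma_n(y)=-1$ otherwise. Then $\sigma_n(y)$ is a sign with
mean $y$, and it is nondecreasing in $y$.

The majority of $k$ independent signs with mean $y$ has mean
\begin{equation}\label{eq:phi}
\phi(y)=2^{-k}\sum_{i=0}^k\binom ki\sgn(2i-k)(1+y)^i(1-y)^{k-i}~.
\end{equation}
Identify red with $+1$ and blue with $-1$. Given the past, the votes received
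by vertex $n+1$ are independent signs with mean $(1-2p)X_n$. We may therefore
construct the process by the recursion
\begin{equation}\label{eq:walk}
\Delta_{n+1}=\Delta_n+\sigma_n\big(m(X_n)\big)~,\qquad\text{where }
m(x)=\phi\big((1-2p)x\big)~.
\end{equation}

\begin{lemma}\label{lem:drift}
The function $m$ is odd, continuous, and nondecreasing on $[-1,1]$, with
$m'(0)=a$ and $m(x)\le ax$ for $x\ge0$. There is a number $x^*\in[0,1)$,
positive if and only if $a>1$, such that
\begin{equation}\label{eq:fixed}
m(x)>x\ \text{ on }(0,x^*)\qquad\text{and}\qquad m(x)<x\ \text{ on }(x^*,1]~.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\phi$ is an odd polynomial and $\phi'(0)=\alpha_k$. The
majority of $\sigma_1(y),\ldots,\sigma_k(y)$ is $+1$ exactly when the median
of $U_1,\ldots,U_k$ is at most $y$. This median has density proportional to
$(1-y^2)^{(k-1)/2}$, so
\[
m'(x)=a\left(1-(1-2p)^2x^2\right)^{(k-1)/2}\in[0,a]~.
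\]
This proves the first sentence, and also \eqref{eq:fixed} with $x^*=0$ when
$a<1$. If $a\ge1$, then $k\ge3$ and $p<1/2$, so $m$ is strictly concave on
$[0,1]$. Hence $m(x)/x$ decreases strictly from $a$ to $m(1)$, and $m(1)<1$
because $p>0$. The second sentence follows.
\end{proof}

We set $\beta_1=(1-x^*)/2$ and $\beta_2=(1+x^*)/2$. These depend only on $k$
and $p$. For instance, $(x^*)^2=(1-6p)/(1-2p)^3$ when $k=3$ and $p<1/6$.

\section{The limiting proportion of red vertices}\label{sec:limit}

The process $\Delta_n-\sum_{j=k}^{n-1}m(X_j)$ is a martingale with bounded
increments. By (F1), almost surely,
\[
X_n=\frac1n\sum_{j=k}^{n-1}m(X_j)+o(1)~.
\]
Write $\ell=\liminf_nX_n$ and $L=\limsup_nX_n$. As $m$ is continuous and
nondecreasing, it follows that, almost surely,
\begin{equation}\label{eq:sandwich}
m(\ell)\le\ell\le L\le m(L)~.
\end{equation}
By \eqref{eq:fixed} and the oddness of $m$, this implies
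\begin{equation}\label{eq:range}
-x^*\le\ell\le L\le x^*~.
\end{equation}

\subsection{High mutation rates $(a\le1)$}\label{sec:high}

Here $x^*=0$, so \eqref{eq:range} says that $R_n\to1/2$ almost surely.

\subsection{Low mutation rates $(a>1)$}\label{sec:low}

A walk driven by a coin with a random nonzero bias moves away from the origin
at linear speed. We choose the law of the bias so that, to an observer who
sees only the walk, its outward drift is at most that of $\Delta_n$.

\begin{lemma}\label{lem:away}
If $a>1$, then $\liminf_n|X_n|>0$ almost surely.
\end{lemma}

\begin{proof}
For $s\in\{-n,-n+2,\ldots,n\}$, let
\[
w_{n,s}(\theta)=(1+\theta)^{(n+s)/2}(1-\theta)^{(n-s)/2}~.
\]
Draw $\Theta$ from $I=[-x^*,x^*]$ with density proportional to
$w_{k,\Delta_k}$. Given $\Theta$, let $(W_n)_{n\ge k}$ start at $W_k=\Delta_k$
and have as its steps independent signs with mean $\Theta$. By (F1),
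$W_n/n\to\Theta\ne0$ almost surely.

A step $\pm1$ has likelihood $(1\pm\theta)/2$. By Bayes' formula, given a path
$W_k,\ldots,W_n$ ending at $s$, the density of $\Theta$ on $I$ is proportional
to $w_{n,s}$. Thus $(W_n)$ is a Markov chain whose step from $s$ at time $n$
has mean
\[
\mu_n(s)=\frac{\int_I\theta\,w_{n,s}(\theta)\,d\theta}
{\int_Iw_{n,s}(\theta)\,d\theta}~.
\]
Note that $\mu_n(-s)=-\mu_n(s)$ and $\mu_n(s)\le x^*$. For $s\ge0$ we have
$w_{n,s}(x^*)\ge w_{n,s}(-x^*)$, and so
\[
\int_I\big(s-(n+2)\theta\big)w_{n,s}(\theta)\,d\theta
=\Big[(1-\theta^2)\,w_{n,s}(\theta)\Big]_{-x^*}^{x^*}\ge0~.
\]
This says that $\mu_n(s)\le s/(n+2)$. Since $m$ is nondecreasing and
$m(x)\ge x$ on $[0,x^*]$, we obtain
\begin{equation}\label{eq:compare}
\mu_n(s)\le\min(s/n,\,x^*)\le m(s/n)\qquad\text{for }s\ge0~.
\end{equation}

Both drifts are odd. Hence $(|\Delta_n|)$ and $(|W_n|)$ have the same laws,
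respectively, as the chains defined by $Z_k=Z'_k=\Delta_k$ and
\[
Z_{n+1}=\big|Z_n+\sigma_n(m(Z_n/n))\big|~,\qquad
Z'_{n+1}=\big|Z'_n+\sigma_n(\mu_n(Z'_n))\big|~.
\]
We check by induction that $Z_n\ge Z'_n$. The difference is always even. If it
is at least $2$, one step cannot reverse the order. If $Z_n=Z'_n>0$, the order
is preserved by \eqref{eq:compare}. If $Z_n=Z_n'=0$, both chains move to $1$.
Therefore $\liminf_nZ_n/n\ge\lim_nZ'_n/n>0$ almost surely.
\end{proof}

Since $\Delta_n$ cannot change sign without visiting $0$, the lemma shows that
almost surely either $\ell>0$ or $L<0$. If $\ell>0$, then \eqref{eq:fixed} and
\eqref{eq:sandwich} force $\ell\ge x^*$, and \eqref{eq:range} gives
$X_n\to x^*$. In the same way, $L<0$ gives $X_n\to-x^*$. Thus $R_n$ converges
almost surely to $\beta_1$ or to $\beta_2$.

\section{When does the majority beat a coin toss?}\label{sec:majority}

Let $T=\inf\{n\ge k:\Delta_n=0\}$ be the time of the first tie. Red leads at
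all times before $T$. Because $m$ is odd, on $\{T<\infty\}$ the conditional
law of the path after $T$ is invariant under a change of sign. Consequently,
\begin{equation}\label{eq:error}
R^{maj}(n,p)=\frac12\,\PROB\{T\le n\}\longrightarrow\frac12\,\PROB\{T<\infty\}
\end{equation}
and, when $a>1$,
\begin{equation}\label{eq:wrong}
\PROB\{R_n\to\beta_1\}=\frac12\,\PROB\{T<\infty\}~.
\end{equation}
It remains to show that $\PROB\{T=\infty\}>0$ if and only if $a>1/2$.

\subsection{Low and intermediate mutation rates $(a>1/2)$}

\begin{lemma}\label{lem:survive}
If $a>1/2$, then $\PROB\{T=\infty\}>0$.
\end{lemma}

\begin{proof}
Fix $\gamma$ with $1/2<\gamma<\min(a,1)$. For $n\ge k$, define a barrier
$c_n$, independent signs $\eta_n$, and a walk $V_n$ by
\[
c_n=(n/k)^\gamma~,\qquad\eta_n=\sigma_n\big(m(c_n/n)\big)~,\qquad
V_n=1+\sum_{j=k}^{n-1}\eta_j~.
\]
Let $A$ be the event that $V_n\ge c_n$ for all $n\ge k$. On $A$ we have
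$\Delta_n\ge V_n$ for all $n\ge k$. Indeed, this holds for $n=k$, and
$\Delta_n\ge V_n\ge c_n$ implies $\Delta_{n+1}-\Delta_n\ge\eta_n$ by
\eqref{eq:walk} and monotonicity. So $T=\infty$ on $A$, and it suffices to
prove that $\PROB\{A\}>0$.

Since $c_n/n\to0$, we have $\EXP\eta_n\sim ak^{-\gamma}n^{\gamma-1}$, and
hence $\EXP V_n\sim(a/\gamma)c_n$. By (F1), $V_n/c_n\to a/\gamma>1$ almost
surely. So there is a deterministic $N>k$ such that, with positive
probability, $V_n\ge c_n$ for all $n>N$. The signs are independent, and
raising them only raises the walk. This probability therefore remains positive
if we condition on $\eta_k=\cdots=\eta_{N-1}=1$, an event of probability at
least $2^{k-N}$. On that event we also have $V_n=1+n-k\ge n/k\ge c_n$ for
$k\le n\le N$. Hence $\PROB\{A\}>0$.
\end{proof}

\subsection{Extreme mutation rates $(a\le1/2)$}

\begin{lemma}\label{lem:tie}
If $a\le1/2$, then $T<\infty$ almost surely.
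\end{lemma}

\begin{proof}
Let $Y_n=\Delta_{\min(n,T)}/\sqrt{2n-1}$, which is positive before $T$ and
zero from $T$ on. On $\{T>n\}$, the bound $m(x)\le x/2$ for $x\ge0$ gives
\[
\EXP[Y_{n+1}\mid\Delta_k,\ldots,\Delta_n]
\le\frac{\Delta_n}{\sqrt{2n+1}}\left(1+\frac1{2n}\right)
=\frac{\sqrt{4n^2-1}}{2n}\,Y_n\le Y_n~.
\]
By (F2), $\sup_nY_n<\infty$ almost surely. On $\{T=\infty\}$, however,
$m(X_j)\ge0$ for every $j\ge k$, so \eqref{eq:walk} gives
\[
Y_n\ge\frac1{\sqrt{2n-1}}\sum_{j=k}^{n-1}\sigma_j(0)\qquad\text{for all }n\ge k~.
\]
The sum is a simple symmetric random walk, so the right-hand side is almost
surely unbounded above by (F3). Hence $\PROB\{T=\infty\}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The limits of $R_n$ were found in Sections \ref{sec:high} and \ref{sec:low}.
In regimes (i) and (ii), Lemma \ref{lem:survive} and \eqref{eq:error} give
$\lim_nR^{maj}(n,p)<1/2$. In regime (i), the same lemma and \eqref{eq:wrong}
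give $\PROB\{R_n\to\beta_1\}<1/2<\PROB\{R_n\to\beta_2\}$. In regime (iii),
Lemma \ref{lem:tie} and \eqref{eq:error} give $\lim_nR^{maj}(n,p)=1/2$.
\end{proof}

\section{Closing remarks}\label{sec:remarks}

If $p=0$ and $k=1$, every vertex is red, so $R_n$ does not tend to $1/2$. If
$p=0$ and $k\ge3$, then Lemma \ref{lem:drift} holds with $x^*=1$ and the rest
of the proof is unchanged. In that case we obtain (i) with $\beta_1=0$ and
$\beta_2=1$.

Sections \ref{sec:limit} and \ref{sec:majority} use the voting mechanism only
through \eqref{eq:walk} and Lemma \ref{lem:drift}. They therefore apply to any
rule whose drift has the properties listed in that lemma. One example is even
$k$ with tied votes settled by a fair coin. This amounts to discarding one
vote at random, so the drift is the one for $k-1$.

Finally, \eqref{eq:error} shows that the error probability is nondecreasing in
$n$, so the upper limits in Theorem \ref{thm:main} are limits. Our argument
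does not give sharp estimates of their values.

\end{document}
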